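# On the complexity of inexact SQP steps for $\ell_1$-stable cyclic processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the optimization of a cyclic process, every SQP step requires linear solves with a dense matrix $I-\Phi\in\mathbb R^{M\times M}$, where $\Phi$ is the Jacobian of one cycle. We assume that the powers of $\Phi$ are bounded by $C_0$ in the $\ell_1$ norm and that $\|(I-\Phi)^{-1}\|_1\le\kappa$, with $C_0$ and $\kappa$ known. No symmetry, sparsity or sign pattern is required. A randomized algorithm then solves such a system to relative accuracy $\varepsilon$ with $2^{O(\sqrt{\log\kappa})}(C_0\log M)^{O(1)}\log(1/\varepsilon)$ Jacobian-vector products and no adjoint products. For fixed $C_0$ and polynomially bounded $\kappa$, its additional work in exact arithmetic is $M^{1+o(1)}\log(1/\varepsilon)$. Conversely, for every fixed $C_0>1$ and sufficiently large $\kappa$ and $M$, any randomized algorithm needs $2^{\Omega(\sqrt{\log\kappa})}$ products, even if it may use adjoints. The upper bound also holds in the $\ell_\infty$ norm, and it fails in every other $\ell_p$ norm.

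## 1 Introduction

The optimization of a process in cyclic steady state leads to a problem of the type

$$
\min_{y\in\mathbb R^M,\ u\in\mathbb R^d} f(y,u)\quad\text{subject to}\quad c_{\mathcal E}(y,u):=y-\varphi(y,u)=0,\qquad c_{\mathcal I}(y,u)\le0 .
\tag{1}
$$

Here $y$ is the discretized state at the start of a cycle, $u$ collects a few operating parameters, and $\varphi$ simulates one cycle. At a given iterate, a trust-region SQP-filter method [8] works with the subproblem

$$
\min_s\ g^\top s+\tfrac12s^\top Hs\quad\text{subject to}\quad c_{\mathcal E}+A^{\mathcal E}s=0,\quad c_{\mathcal I}+A^{\mathcal I}s\le0,\quad\|s\|_2\le\Delta,
\tag{2}
$$

in which

$$
A^{\mathcal E}=[\,A,\ -G\,],\qquad A=I-\Phi,\qquad\Phi=\partial_y\varphi,\qquad G=\partial_u\varphi .
$$

One product $Av$ costs about as much as one simulated cycle. The matrix $A$ is dense, so forming it takes $M$ products. It is also ill-conditioned whenever the process approaches its cyclic steady state slowly.

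With periodic adsorption processes in mind, Walther and Biegler [21] proposed a filter method that uses approximate Jacobians. When the approximation is too poor, their method calls an Improvement Algorithm. They leave its design open, and their implementation evaluates the whole Jacobian at this point. This raises the question of how many products an accurate step requires.

For arbitrary matrices little can be saved. Dereziński, Epperly, and Meyer [7] show that $\Omega(\kappa\log(1/\varepsilon))$ products are necessary in high dimension at Euclidean condition number $\kappa$. Without adjoints, $\Omega(M)$ products are necessary even for orthogonal matrices. These bounds apply to low-rank updating [10] and to the Krylov solvers in matrix-free SQP methods [11].

A cyclic process typically has a property that arbitrary matrices lack: a perturbation of the state, measured by the total amount of displaced material, does not grow much over later cycles. We therefore assume

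$$
\sup_{j\ge0}\|\Phi^j\|_1\le C_0,\qquad\|(I-\Phi)^{-1}\|_1\le\kappa,
\tag{3}
$$

with known bounds $C_0$ and $\kappa$. Our results are as follows.

1. Under (3), a system $Ax=b$ can be solved to relative accuracy $\varepsilon$, with high probability, from
$$2^{O(\sqrt{\log\kappa})}\,(C_0\log M)^{O(1)}\log(1/\varepsilon)$$
products with $A$. The number of further operations, in exact arithmetic, is $M$ times a bound of the same form (Theorem 4.4).
2. For each fixed $C_0>1$, all large $\kappa$, and all $M\ge2^{\sqrt{\log\kappa}}$, at least $2^{\frac15\sqrt{\log\kappa}}$ products with $A$ and $A^\top$ are necessary for constant relative accuracy (Theorem 5.3).
3. The first result also holds in the $\ell_\infty$ norm. It is false in the $\ell_p$ norm for each $1<p<\infty$ (Proposition 5.4).

The dependence on $\kappa$ is thus determined up to the constant in the exponent. If $C_0$ is fixed and $\kappa$ and $1/\varepsilon$ are polynomial in $M$, then $(d+1)M^{o(1)}$ products reduce (2) to an explicit problem in $d$ variables with backward error $\varepsilon$ (Corollary 4.5). In the same regime, an explicitly given matrix that satisfies (3) admits a solver whose operation count is almost linear in its number of nonzeros.

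Solvers with nearly linear cost are known for symmetric diagonally dominant matrices [19], for directed Laplacians and nonsymmetric diagonally dominant matrices [4, 5], and for M-matrices [1]. They read the entries and rely on inequalities between them. Several slightly larger classes are as hard as general systems [15], for which the cost is far from linear; see [13] for recent progress. In the product model, Jambulapati et al. [12] obtain preconditioners from polylogarithmically many products for symmetric matrices that are spectrally close to a Laplacian. Schäfer and Owhadi [18] recover elliptic solution operators from few products by using the geometry of the mesh. Condition (3) requires none of this structure. We know of no earlier bound for this class that is subpolynomial in $\min\{M,\kappa\}$.

Several ingredients of our proofs are known. A recursion whose depth is about the square root of a logarithm appears in the directed Laplacian solver of Cohen et al. [5], and continuation in a shift is used in [1, 12]. Fitting sparse rows to test vectors by least squares is the idea of bootstrap multigrid [2]. Our fitting procedure combines Maurey's sampling argument [16], isolation with bit tests [9], and sketched least squares [17]. The lower bound uses Gaussian conditioning in the manner of [3]. Costs that are exponential in the number of separated scales were studied by Kelner et al. [14].

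What is new in the algorithm is that each sparse matrix in the recursion is fitted only to the inputs that reach its position. The error is measured in a norm in which such a fit always exists. What is new in the lower bound is a stable construction that doubles the waiting time for a product at every scale.

Sect. 2 fixes the setting and Sect. 3 states the algorithm. Sect. 4 proves its convergence and cost and applies it to (2). The lower bounds follow in Sect. 5, and Sect. 6 lists what remains open.

## 2 The stable setting

Logarithms are to base 2, and $M\ge2$. We count operations on real numbers, including comparisons, square roots, and draws of Gaussian or Bernoulli variables. A *product* is one evaluation of $v\mapsto Av$. In Sect. 5, evaluations of $w\mapsto A^\top w$ are allowed and counted as well.

The symbol $\|\cdot\|$ denotes one of the norms

$$
\|v\|=\sum_i\gamma_i|v_i|\qquad\text{or}\qquad\|v\|=\max_i\gamma_i|v_i|,\qquad 1\le\gamma_i\le\omega,
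$$

and also the induced matrix norm. The algorithm needs $\omega$, but not the weights or the type of the norm. We set $\nu:=M\omega$.

**Definition 2.1** (Stability). *Let $C,\kappa\ge1$. The matrix $A$ is $(C,\kappa)$-stable if $\|A\|\le C$ and $A+\lambda I$ is invertible with*

$$
\|(A+\lambda I)^{-1}\|\le\frac{C}{\lambda+1/\kappa}\qquad\text{for all }\lambda\ge0 .
$$

**Lemma 2.2** (Stable Cycles). *Let $A=I-\Phi$, where $\|\Phi^j\|\le C_0$ for all $j\ge0$ and $\|A^{-1}\|\le\kappa$ with $\kappa\ge1$. Then $A$ is $(2C_0+1,\kappa)$-stable.*

Proof: We have $\|A\|\le1+C_0$, and the case $\lambda=0$ is clear. For $\lambda>0$, the series $(A+\lambda I)^{-1}=\sum_{j\ge0}(1+\lambda)^{-j-1}\Phi^j$ gives $\lambda\|(A+\lambda I)^{-1}\|\le C_0$. The identity

$$
(A+\lambda I)^{-1}=\big(I-\lambda(A+\lambda I)^{-1}\big)A^{-1}
$$

then gives $\kappa^{-1}\|(A+\lambda I)^{-1}\|\le1+C_0$. Add the two estimates. □

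As an example, consider a compartment model in which the outflow of each cell is a nondecreasing function of its content and is either passed to other cells or withdrawn. The linearized differential equation has nonnegative off-diagonal entries and nonpositive column sums. Hence $\|\Phi\|_1\le1$ on every mesh. The semidiscrete simulated moving bed model in [21, Sect. 5.2] has this form when the cell contents are taken as the state.

Constants $C_0>1$ admit models without such a sign pattern. For instance, there are higher-order difference schemes for transport that are stable in $\ell_1$ and $\ell_\infty$ but not monotone [20]. Bounded powers are also preserved under any change of variables, known or unknown, that is well-conditioned in the chosen norm.

Our analysis uses a second matrix norm. For $T\in\mathbb R^{M\times M}$, let $\rho(T)\in\mathbb R^M$ be the vector of the Euclidean lengths of the rows of $T$, and put

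$$
\langle T\rangle:=\|\rho(T)\| .
$$

Thus $\rho(T)$ lists the standard deviations of the components of $Tb$ for a standard Gaussian vector $b$. Absolute values and inequalities for vectors and matrices are meant entrywise.

**Lemma 2.3** (Row Norm). *For all $R,T\in\mathbb R^{M\times M}$,*

$$
\langle RT\rangle\le\big\|\,|R|\rho(T)\big\|\le\|R\|\langle T\rangle,\qquad \nu^{-1}\|T\|\le\langle T\rangle\le\nu\|T\| .
$$

Proof: The triangle inequality gives $\rho(RT)\le|R|\rho(T)$. Our vector norms are monotone, and $R$ and $|R|$ have the same induced norm. This proves the first assertion. It implies $\langle T\rangle\le\|T\|\langle I\rangle\le\nu\|T\|$. Finally, $\|T\|\le\nu\max_{i,j}|T_{ij}|\le\nu\langle T\rangle$. □

The equality of the norms of $R$ and $|R|$ is the property that fails for the Euclidean norm.

We need two standard facts about a matrix $\Omega$ with independent $N(0,\sigma^2)$ entries.

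**(G1)** If $\Omega$ has size $a\times b$ with $a\ge b$, and $\theta\ge0$, then each of the events

$$
\sigma_{\min}(\Omega)<\sigma(\sqrt a-\sqrt b-\theta),\qquad\sigma_{\max}(\Omega)>\sigma(\sqrt a+\sqrt b+\theta)
$$

has probability at most $e^{-\theta^2/2}$ [6].

**(G2)** Suppose that products $\Omega^\top w$ and $\Omega z$ are observed for adaptively chosen vectors that span $\mathcal W$ and $\mathcal Z$, respectively. Let $\Pi$ denote orthogonal projections. The observations determine $\Omega-\Pi_{\mathcal W^\perp}\Omega\Pi_{\mathcal Z^\perp}$. Conditionally on them, the remaining part has the law of $\Pi_{\mathcal W^\perp}\Omega'\Pi_{\mathcal Z^\perp}$, where $\Omega'$ is an independent copy of $\Omega$. This follows by induction on the number of observations, because orthogonal components of an isotropic Gaussian vector are independent.

## 3 A Matrix-Free Improvement Algorithm

A *program* is a fixed sequence of products with $A$, multiplications by stored sparse matrices, and linear combinations of vectors. It is linear in its input, and we identify it with the matrix that it represents. The dense matrices in this section are held only as programs.

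The first routine replaces a matrix $R$ by a sparse matrix $\hat R$ such that $\hat RT$ is close to $RT$ for one given $T$. The matrix $\hat R$ need not be close to $R$. Given $\eta,\zeta'\in(0,1)$, set

$$
\theta=\frac{\eta}{18},\qquad l_*=\Big\lceil\log\frac{4M}{\theta}\Big\rceil,\qquad n_1=\Big\lceil\frac{16}{\theta^2}\Big\rceil,\qquad n_2=\Big\lceil\log\frac{3M}{\zeta'}\Big\rceil,\qquad m=l_*n_1n_2 .
$$

Label the $M$ indices by distinct binary strings of length $\lceil\log M\rceil$.

**Algorithm I: Sparse Fit, $\mathrm{Fit}(R,T)$**

1. **Weights.** Draw a standard Gaussian matrix $\Omega_1\in\mathbb R^{M\times64m}$. Set $w_j=\|e_j^\top T\Omega_1\|_2/(4\sqrt m)$ for all $j$.

2. **Probes.** For each level $l=1,\dots,l_*$, draw $n_1n_2$ independent index sets. Each set contains every index independently with probability $2^{-l}$. For each set and each bit position, split the set into two parts according to that bit. For both parts, multiply $R$ by the vector that equals $w$ on the part and is zero elsewhere.

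3. **Supports.** For each row $i$ and each set, form a binary string. In each position, choose the bit whose probe has the larger $i$th component in modulus, with ties resolved as 0. Let $\mathcal S_i$ contain all indices obtained in this way.

4. **Coefficients.** Draw a new standard Gaussian matrix $\Omega_2\in\mathbb R^{M\times64m}$, and compute $T\Omega_2$ and $RT\Omega_2$. Return the matrix $\hat R$ whose $i$th row minimizes $\|rT\Omega_2-e_i^\top RT\Omega_2\|_2$ among the row vectors $r$ supported on $\mathcal S_i$.

The second routine works on a chain $B_0=I,B_1,\dots,B_J$, where $B_1,\dots,B_J$ are shifts of $A$. It is given programs $\tilde R_j$ that approximate

$$
R_j:=B_j^{-1}B_{j-1} .
$$

It returns a program $S$ such that $ST$ approximates $B_j^{-1}T$.

**Algorithm II: Recursive Correction, $\mathrm{Build}(j,T)$**

0. **Base case.** If $j=0$, return $I$.

1. **First pass.** Set $S'=\mathrm{Build}(j-1,T)$ and $F'=\mathrm{Fit}(\tilde R_j,S'T)\,S'$.

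2. **Second pass.** Let $T'=T-B_jF'T$. Set $S''=\mathrm{Build}(j-1,T')$ and $F''=\mathrm{Fit}(\tilde R_j,S''T')\,S''$.

3. **Result.** Return the program $b\mapsto x+F''(b-B_jx)$, where $x=F'b$.

The returned program contains the fitted sparse matrices but no call of any $\tilde R_j$. An expensive inverse can therefore be used to construct a cheap one. The main routine repeats this while it decreases the shift.

**Algorithm III: Continuation**

0. **Initialization.** Given $C,\kappa,\omega$ and a failure probability $\zeta\in(0,1)$, set
$$
K=2^{\sqrt{\log(5C\kappa)}},\qquad\eta=(48KC^2)^{-2},\qquad t=\lceil\log(2\nu^2C\kappa/\eta)\rceil,
$$
$$
\beta=1+\frac1{4C},\qquad q=\Big\lceil\frac{\log K}{\log\beta}\Big\rceil,\qquad\mu_i=\frac{\beta^i}{\kappa},\qquad A_i=A+(\mu_i-1/\kappa)I .
$$
Let $i_*$ be the first index with $\mu_{i_*}\ge4C$. All calls of Algorithm I use this $\eta$ and $\zeta'=\zeta/(4Kt(i_*+1))$. Set $i=i_*$.

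1. **Expensive inverse.** Let $F=I/\mu_{i_*}$ if $i=i_*$, and $F=W_{i+1}$ otherwise. Let $V$ be the program that maps $b$ to the result of $t$ iterations $x\leftarrow x+F(b-A_ix)$, started at $x=0$.

2. **Chain.** Put $J=\lfloor(i_*-i)/q\rfloor+1$, $B_0=I$, and $B_j=A_{i+(J-j)q}$ for $1\le j\le J$. Set
$$
\tilde R_j=W_{i+(J-j)q}B_{j-1}\quad(j<J),\qquad\tilde R_J=VB_{J-1}.
$$

3. **Cheap inverse.** Set $T_0=I$. For $r=1,\dots,t$, compute
$$
S_r=\mathrm{Build}(J,T_{r-1}),\qquad T_r=T_{r-1}-A_iS_rT_{r-1}.
$$
Let $W_i=\sum_{r=1}^tS_rT_{r-1}$. This program is evaluated by updating a solution and a residual $t$ times.

4. **Next shift.** If $i=0$, return $W=W_0$. Otherwise decrease $i$ by one and go to 1.

## 4 Convergence analysis

**Lemma 4.1** (Accuracy of the Fit). *For fixed $R$ and $T$, Algorithm I returns a matrix $\hat R$ with at most $m$ nonzeros per row. It uses $O(m\log M)$ applications of $R$ and $T$ and $O(Mm^3)$ further operations. With probability at least $1-\zeta'$,*

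$$
\rho\big((\hat R-R)T\big)\le\eta\,|R|\,\rho(T),\qquad\text{and hence}\qquad\langle(\hat R-R)T\rangle\le\eta\|R\|\langle T\rangle .
\tag{4}
$$

Proof: There are $m$ index sets, so $|\mathcal S_i|\le m$. Each of the $M$ least squares problems has $64m$ equations and at most $m$ unknowns. Since $m\ge\log M$, the cost bounds follow.

Let $\Omega\in\mathbb R^{M\times64m}$ be standard Gaussian, and fix a space of row vectors of dimension at most $m+1$. By (G1) with deviation $2\sqrt m$, all vectors $v$ in this space satisfy

$$
4\sqrt m\,\|v\|_2\le\|v\Omega\|_2\le12\sqrt m\,\|v\|_2,
\tag{5}
$$

except with probability $2e^{-2m}\le2^{-m}\le\zeta'/(3M)$. Apply this to each row of $T$. Except with probability $\zeta'/3$, we obtain $\rho(T)\le w\le3\rho(T)$. Fix such a vector $w$.

Now fix a row $i$. Put $a_j=R_{ij}w_j$ and $v_j=e_j^\top T/w_j$, with $v_j=0$ if $w_j=0$. Then

$$
e_i^\top RT=\sum_ja_jv_j,\qquad\|v_j\|_2\le1,\qquad\|a\|_1\le3\big(|R|\rho(T)\big)_i .
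$$

We claim that, except with probability $\zeta'/(3M)$,

$$
\operatorname{dist}_2\big(e_i^\top RT,\ \operatorname{span}\{v_j:j\in\mathcal S_i\}\big)\le2\theta\|a\|_1 .
\tag{6}
$$

This is trivial if $a=0$. Otherwise let $p_j=|a_j|/\|a\|_1$, and call $j$ *large* if $p_j\ge\theta/M$. The remaining indices contribute a vector of length at most $\theta\|a\|_1$ to $\sum_ja_jv_j$.

For large $j$, let $l(j)\in\{1,\dots,l_*\}$ be the level with $p_j/4<2^{-l(j)}\le p_j/2$. A set at this level contains $j$ with probability greater than $p_j/4$. The sum of $|a_{j'}|$ over its members $j'\ne j$ is independent of this event and has mean at most $|a_j|/2$. By Markov's inequality, this sum is smaller than $|a_j|$ with probability at least $1/2$. If both events occur, the part containing $j$ gives the larger probe at every bit position. Thus a set at level $l(j)$ returns $j$ in Step 3 with a probability $\pi_j\ge p_j/8$.

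Take one set from each level. Put $Y_l=a_jv_j/\pi_j$ if the set at level $l$ returns a large index $j$ with $l(j)=l$, and put $Y_l=0$ otherwise. These vectors are independent, and their sum $Y$ satisfies

$$
\mathbb EY=\sum_{j\text{ large}}a_jv_j,\qquad\mathbb E\|Y-\mathbb EY\|_2^2\le\sum_{j\text{ large}}\frac{a_j^2}{\pi_j}\le8\|a\|_1^2 .
$$

By Markov's inequality, the average of $n_1$ independent copies of $Y$ is within $\theta\|a\|_1$ of $\mathbb EY$ with probability at least $1/2$. The sets of Step 2 provide $n_2$ independent averages of this kind, and all of them lie in the span in (6). Since $2^{-n_2}\le\zeta'/(3M)$, the claim follows.

Finally, apply (5) to $\Omega_2$ and the span of $e_i^\top RT$ and the $v_j$ with $j\in\mathcal S_i$. The error of the least squares solution is then at most three times the distance in (6). It is therefore at most

$$
6\theta\|a\|_1\le\eta\big(|R|\rho(T)\big)_i .
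$$

A union bound over the rows proves the first part of (4). The second part follows from Lemma 2.3. □

For the rest of this section, $A$ is $(C,\kappa)$-stable.

**Lemma 4.2** (Bounds for the Chain). *We have $\|A_i\|\le6C$ and $\|A_i^{-1}\|\le C/\mu_i$ for $0\le i\le i_*$. Every chain in Algorithm III satisfies*

$$
2^J\le2K,\qquad\|R_j\|\le2KC,\qquad\|R_j^{-1}\|\le6C\qquad(1\le j\le J).
$$

Proof: Since $\beta\le5/4$, we have $\mu_{i_*}\le5C$. The first assertion now follows from Definition 2.1. Moreover, $K\le\beta^q\le2K$ and $\beta^{i_*}\le5C\kappa$. Hence

$$
J-1\le\frac{i_*}q\le\frac{\log(5C\kappa)}{\log K}=\log K .
$$

The index of $B_1$ exceeds $i_*-q$, so its value of $\mu$ is at least $2C/K$. Thus $\|R_1\|=\|B_1^{-1}\|\le K/2$ and $\|R_1^{-1}\|=\|B_1\|\le6C$.

For $j\ge2$, let $\mu$ and $\mu'=\beta^q\mu$ belong to $B_j$ and $B_{j-1}$. Then

$$
R_j=I+(\mu'-\mu)B_j^{-1},\qquad R_j^{-1}=I-(\mu'-\mu)B_{j-1}^{-1}.
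$$

Their norms are at most $1+(2K-1)C\le2KC$ and $1+C$, respectively. □

**Lemma 4.3** (Accuracy of the Recursion). *Suppose that $\|\tilde R_j-R_j\|\le2KC\eta$ for $1\le j\le J$, and that (4) holds in all calls of Algorithm I. Then, for $0\le j\le J$, the program $S=\mathrm{Build}(j,T)$ satisfies*

$$
\langle B_j^{-1}T-ST\rangle\le\eta\,\langle B_j^{-1}T\rangle .
$$

Proof: We use induction on $j$. The case $j=0$ is clear. For $j\ge1$, put

$$
X=B_j^{-1}T,\qquad Y=B_{j-1}^{-1}T=R_j^{-1}X,\qquad\hat Y=S'T .
$$

The induction hypothesis gives $\langle\hat Y-Y\rangle\le\eta\langle Y\rangle$. If $\hat R$ is the matrix fitted in the first pass, then

$$
F'T-X=(\hat R-\tilde R_j)\hat Y+(\tilde R_j-R_j)\hat Y+R_j(\hat Y-Y).
$$

By (4) and Lemmas 2.3 and 4.2,

$$
\langle F'T-X\rangle\le2KC\eta\big[(1+\eta)^2+(1+\eta)+1\big]\langle Y\rangle\le8KC\eta\cdot6C\langle X\rangle=\sqrt\eta\,\langle X\rangle .
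$$

Since $B_j^{-1}T'=X-F'T$, this says that $\langle B_j^{-1}T'\rangle\le\sqrt\eta\,\langle X\rangle$. The same argument for the second pass gives

$$
\langle B_j^{-1}T'-F''T'\rangle\le\sqrt\eta\,\langle B_j^{-1}T'\rangle\le\eta\langle X\rangle .
$$

The matrix on the left equals $X-ST$. □

**Theorem 4.4** (Solution of Stable Systems). *Let $A\in\mathbb R^{M\times M}$ be $(C,\kappa)$-stable in a weighted $\ell_1$ or $\ell_\infty$ norm with weights in $[1,\omega]$. Put*

$$
K=2^{\sqrt{\log(5C\kappa)}},\qquad\Lambda=\log(2M\omega C\kappa/\zeta).
$$

*Given $C,\kappa,\omega,\zeta$, Algorithm III uses $O(K^6C^9\Lambda^7)$ products with $A$ and $M(KC\Lambda)^{O(1)}$ further operations. One application of its output $W$ takes $O(K\Lambda)$ products and $M(KC\Lambda)^{O(1)}$ further operations. With probability at least $1-\zeta$,*

$$
\|I-WA\|\le\tfrac12\qquad\text{and}\qquad\|I-AW\|\le\tfrac12 .
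\tag{7}
$$

*On this event, for every $b$ and every $\varepsilon\in(0,1)$, a total of $\lceil\log(1/\varepsilon)\rceil$ iterations $x\leftarrow x+W(b-Ax)$ from $x=0$ give*

$$
\|x-A^{-1}b\|\le\varepsilon\|A^{-1}b\|\qquad\text{and}\qquad\|Ax-b\|\le\varepsilon\|b\| .
$$

Proof: *Size of the programs.* By induction, the output of $\mathrm{Build}(j,\cdot)$ contains $2^j-1$ products and $2^{j+1}-2$ fitted matrices. By Lemma 4.2, each $W_i$ therefore contains at most $2Kt$ products and at most $4Kt$ fitted matrices. In total there are at most $4Kt(i_*+1)$ calls of Algorithm I. The inputs of a call are fixed before its random numbers are drawn. Hence (4) holds in all calls with probability at least $1-\zeta$. We work on this event.

*Accuracy.* We prove by downward induction that

$$
\|W_i-A_i^{-1}\|\le\eta/2 .
\tag{8}
$$

The matrix $F$ of Step 1 satisfies $\|I-FA_i\|\le1/2$. For $i=i_*$ this follows from $\|A-I/\kappa\|\le2C$ and $\mu_{i_*}\ge4C$. For $i<i_*$, the induction hypothesis gives

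$$
\|I-W_{i+1}A_i\|\le(\mu_{i+1}-\mu_i)\|A_{i+1}^{-1}\|+3C\eta\le\tfrac14+3C\eta\le\tfrac12 .
$$

Consequently,

$$
\|A_i^{-1}-V\|=\|(I-FA_i)^tA_i^{-1}\|\le2^{-t}C\kappa\le\eta/2 .
$$

Together with (8) for the larger indices, this yields $\|\tilde R_j-R_j\|\le3C\eta\le2KC\eta$ for all $j$.

Lemma 4.3 now shows that $\langle A_i^{-1}T_r\rangle\le\eta\langle A_i^{-1}T_{r-1}\rangle$ in Step 3. Since $A_i^{-1}-W_i=A_i^{-1}T_t$, Lemma 2.3 gives

$$
\|A_i^{-1}-W_i\|\le\nu\eta^t\langle A_i^{-1}\rangle\le\nu^2\eta^tC\kappa\le\eta/2 .
$$

This proves (8). Its case $i=0$ and $\|A\|\le C$ imply (7), and (7) implies the last assertion.

*Cost.* We have $t=O(\Lambda)$, $i_*=O(C\Lambda)$, and $m=O(K^4C^8\Lambda^2)$. Applying $W_i$ takes $O(K\Lambda)$ products and $O(K\Lambda Mm)$ further operations.

The second argument of each call of Algorithm I is the map from the input of $W_i$ to one of its intermediate vectors. Applying it costs no more than applying $W_i$. Applying any $\tilde R_j$ costs at most $O(t)$ times this bound. By Lemma 4.1, one call of Algorithm I thus takes $O(mK\Lambda^3)$ products. There are $O(CK\Lambda^2)$ calls, which gives $O(K^6C^9\Lambda^7)$ products.

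The further operations amount to $O(Mm)$ times this bound, plus $O(Mm^3)$ for each call. □

The first result in Sect. 1 follows from Lemma 2.2 with $\omega=1$ and $\zeta=1/M$, because $K\le5C\,2^{\sqrt{\log\kappa}}$. We now return to the optimization problem.

**Corollary 4.5** (Cost of an SQP Step). *Suppose that $A=I-\Phi$ is $(C,\kappa)$-stable at an iterate of problem (1), and let $\varepsilon\in(0,1)$. Using*

$$
O\big(K^6C^9\Lambda^7+(d+1)K\Lambda\log(\nu/\varepsilon)\big)
$$

*products with $A^{\mathcal E}$, and $d+1$ products each with $A^{\mathcal I}$ and $H$, one can set up an explicit problem in $d$ variables. It is equivalent to (2) with $c_{\mathcal E}$ and $G$ replaced by some $\tilde c$ and $\tilde G$. With probability at least $1-\zeta$,*

$$
\|\tilde c-c_{\mathcal E}\|_2\le\varepsilon\|c_{\mathcal E}\|_2,\qquad\|\tilde G-G\|_F\le\varepsilon\|G\|_F .
$$

*On this event, every feasible step $s$ of that problem satisfies*

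$$
\|c_{\mathcal E}+A^{\mathcal E}s\|_2\le\varepsilon\big(\|c_{\mathcal E}\|_2+\Delta\|G\|_F\big),\qquad c_{\mathcal I}+A^{\mathcal I}s\le0 .
\tag{9}
$$

Proof: Compute $G$ with $d$ products. Apply Theorem 4.4 with accuracy $\varepsilon/\nu^2$ to $-c_{\mathcal E}$ and to the columns of $G$. Call the results $x_0$ and $X$. Their relative residuals are at most $\varepsilon$ in the Euclidean norm. Put $\tilde c=-Ax_0$ and $\tilde G=AX$.

The solutions of $\tilde c+[A,-\tilde G]s=0$ are exactly the vectors

$$
s=\begin{pmatrix}x_0\\0\end{pmatrix}+\begin{pmatrix}X\\I\end{pmatrix}v,\qquad v\in\mathbb R^d .
$$

Multiplying these $d+1$ columns by $A^{\mathcal I}$ and $H$ gives all data of the reduced problem. Finally,

$$
c_{\mathcal E}+A^{\mathcal E}s=(c_{\mathcal E}-\tilde c)-(G-\tilde G)v,
$$

and $\|v\|_2\le\Delta$ for a feasible step. This proves (9). □

The accuracy tests (16) and (17) of [21] bound the linearized infeasibility by constant multiples of powers of $\Delta$. By (9), they can be met at a cost that grows only logarithmically in $1/\Delta$.

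## 5 Lower Bounds

We show that a stable matrix can hide a smaller matrix behind one additional scale, in such a way that products with the smaller matrix take twice as long to obtain.

**Definition 5.1** (Delay). *An algorithm with $Q$ steps and delay $\tau\ge1$ accesses a matrix $A$ as follows. In step $t=1,\dots,Q$ it chooses vectors $w_t$ and $v_t$, using its random numbers and the answers received so far. At the end of the step it receives $A^\top w_t$ and, if $t\ge\tau$, also $Av_{t-\tau+1}$. It produces its output after step $Q$.*

Any algorithm that uses at most $Q$ products with $A$ and $A^\top$ can be run with $Q$ steps and delay 1.

For $B\in\mathbb R^{n\times n}$ and $\sigma,\delta>0$, define the random matrix

$$
\mathcal G(B)=\begin{pmatrix}I_k&U\\L&LU+\delta B\end{pmatrix},
$$

where $U\in\mathbb R^{k\times n}$ and $L\in\mathbb R^{n\times k}$ have independent $N(0,\sigma^2)$ entries. In the answer to a query $(0,y)$, the term $LUy$ conceals $\delta By$. It can be removed only by a later query that involves $Uy$.

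**Lemma 5.2** (Doubling the Delay). *Let $k\ge100Q$ and $n\ge Q$. For every algorithm with $Q$ steps and delay $\tau$, there is an algorithm with $Q$ steps and delay $2\tau$ with the following property. For every $B$, the output of the first on $\mathcal G(B)$ and the output of the second on $B$ have total variation distance at most*

$$
2Q\,\delta\|B\|_2/\sigma^2+Qe^{-k/8}.
$$

Proof: The second algorithm can draw the random numbers of the first, so we regard them as fixed. Split the queries according to the blocks as $w_t=(w_t',w_t'')$ and $v_t=(x_t,y_t)$. By a fixed Gram–Schmidt rule, choose orthonormal vectors $\hat y_1,\hat y_2,\dots$ with $y_t\in\operatorname{span}\{\hat y_1,\dots,\hat y_t\}$. If $y_t$ adds no new direction, the rule supplies one. Put

$$
z_t=U\hat y_t,\qquad f_t=Lz_t+\delta B\hat y_t,\qquad a_t=w_t'+L^\top w_t'' .
$$

The answers are

$$
\begin{aligned}
\mathcal G(B)^\top w_t&=\big(a_t,\ U^\top a_t+\delta B^\top w_t''\big),\\
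\mathcal G(B)v_r&=\Big(x_r+Uy_r,\ Lx_r+\sum_{i\le r}(\hat y_i^\top y_r)f_i\Big).
\end{aligned}
\tag{10}
$$

*Pending vectors are separated.* For a given $r$, call an index $i\ge1$ *pending* if $r-\tau<i\le r$. Let $\mathcal E_r$ be the event that

$$
\Big\|\sum_{i\le r}(\alpha_iz_i+\beta_ix_i)\Big\|_2\ge\sigma\Big(\sum_{i\text{ pending}}\alpha_i^2\Big)^{1/2}\qquad\text{for all }\alpha,\beta\in\mathbb R^r .
\tag{11}
$$

We claim that $\mathcal E_r$ fails with probability at most $e^{-k/8}$ in the true experiment.

Condition on $L$. By (10), the answers received before $v_r$ is chosen are determined by the adaptive observations $U^\top a_t$ for $t<r$ and $U\hat y_i$ for $i\le r-\tau$. Condition on these as well. This fixes $x_1,\dots,x_r$ and $\hat y_1,\dots,\hat y_r$.

Let $\mathcal V\subset\mathbb R^k$ be the orthogonal complement of the vectors $a_t$ with $t<r$, $x_i$ with $i\le r$, and $z_i$ with $i\le r-\tau$. Its dimension is at least $k-3Q$. The pending $\hat y_i$ are orthonormal and orthogonal to the earlier ones. By (G2), the pending vectors $\Pi_{\mathcal V}z_i$ are therefore independent Gaussian vectors in $\mathcal V$ with covariance $\sigma^2\Pi_{\mathcal V}$. By (G1), the matrix that they form has smallest singular value at least

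$$
\sigma\big(\sqrt{k-3Q}-\sqrt Q-\sqrt k/2\big)\ge\sigma,
$$

except with probability $e^{-k/8}$. Projecting the sum in (11) onto $\mathcal V$ proves the claim.

*The simulation.* The second algorithm draws $U$ and runs the first algorithm. In step $t$ it submits $w_t''$ and $\hat y_t$ to its own oracle. Let $r=t-\tau+1$. By (10), it can supply the answers due at the end of step $t$ once it has generated

$$
L^\top w_t''\qquad\text{and, if }r\ge1,\qquad Lx_r,\quad f_r ,
\tag{12}
$$

which it does in this order. Given $U$ and $B$, these are adaptive observations of $L$, up to known offsets. Their true conditional laws are described by (G2).

Put $\mathcal W=\operatorname{span}\{w_1'',\dots,w_t''\}$ and $\mathcal Y=\operatorname{span}\{\hat y_i:i\le r-\tau\}$. Since $r-\tau=t-2\tau+1$, the second algorithm knows

$$
\hat B=B-\Pi_{\mathcal W^\perp}B\,\Pi_{\mathcal Y^\perp}
$$

at the end of step $t$. It samples the vectors in (12) from the conditional laws described next, with $\hat B$ in place of $B$. If these are undefined for the history generated so far, it continues arbitrarily.

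The conditional law of $L^\top w_t''$ depends on $B$ only through numbers of the form $w^\top Lz_i=w^\top(f_i-\delta B\hat y_i)$ with $w\in\mathcal W$. These are the same for $B$ and $\hat B$, so this observation is simulated exactly.

For either of the other two observations, $L$ is applied to a new vector, namely $x_r$ or $z_r$. Let $z^\perp$ be the component of that vector orthogonal to the vectors $x_i,z_i$ already treated. Write

$$
z^\perp=\sum_{i\le r}(\alpha_iz_i+\beta_ix_i),
$$

where the new vector has coefficient 1, and where $\alpha_r=0$ if the new vector is $x_r$. Then

$$
\sum_{i\le r}(\alpha_if_i+\beta_iLx_i)=Lz^\perp+\delta B\sum_{i\le r}\alpha_i\hat y_i .
$$

The left side is the new observation plus known terms. By (G2), $Lz^\perp$ is conditionally Gaussian with the known mean $\Pi_{\mathcal W}Lz^\perp$ and covariance $\sigma^2\|z^\perp\|_2^2\,\Pi_{\mathcal W^\perp}$. Replacing $B$ by $\hat B$ changes only the mean of the new observation, and the difference is

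$$
\delta\,\Pi_{\mathcal W^\perp}B\sum_{i\text{ pending}}\alpha_i\hat y_i .
$$

This vector lies in $\mathcal W^\perp$. On $\mathcal E_r$ its length is at most $\delta\|B\|_2\|z^\perp\|_2/\sigma$. In particular, it vanishes if $z^\perp=0$. Two isotropic Gaussian laws with the same variance have total variation distance at most the distance of their means divided by the standard deviation. On $\mathcal E_r$, the true and simulated conditional laws therefore differ by at most $\delta\|B\|_2/\sigma^2$.

The event $\mathcal E_r$ is determined by $U$ and the history before these two observations. Couple the experiments optimally, one observation at a time, for as long as their histories agree. At most $2Q$ observations are simulated inexactly. Adding their errors and the probabilities that some $\mathcal E_r$ fails in the true experiment gives the assertion. □

**Theorem 5.3** (Necessary Number of Products). *For every $C_0>1$ there is $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$ and $M\ge2^{\sqrt{\log\kappa}}$. Suppose that a randomized algorithm accesses $A=I-\Phi$ through products with $A$ and $A^\top$. Suppose also that, for every $\Phi\in\mathbb R^{M\times M}$ satisfying (3) and every $b$, it returns with probability at least $1/2$ a vector $x$ with*

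$$
\|x-A^{-1}b\|_1\le\tfrac1{25}\|A^{-1}b\|_1 .
$$

*Then it uses at least $2^{\frac15\sqrt{\log\kappa}}$ products in the worst case.*

Proof: Let $D$ be the largest integer with $2^{22D^2+2}\le\kappa$, and set

$$
Q=2^D-1,\qquad k=4^D,\qquad\sigma=k^{-4},\qquad\delta=k^{-11}.
$$

Throughout, $\kappa$ and hence $D$ are large. Since $\sqrt{22}<5$, it suffices to show that $Q$ products are not enough.

*The instance.* Let $h\in\mathbb R^k$ have independent $N(0,(2k)^{-2})$ entries. Using independent matrices $U_j,L_j$ at each stage, define

$$
A^{(0)}=\begin{pmatrix}1&0\\-h&I_k\end{pmatrix},\qquad A^{(j)}=\mathcal G(A^{(j-1)}),\qquad A=A^{(D)} .
$$

The order of $A$ is $1+(D+1)k\le k^2\le2^{\sqrt{\log\kappa}}$. Larger dimensions are obtained by appending an identity block, which does not affect the argument.

Let $b$ be the unit vector that belongs to the first coordinate of the innermost block. Block elimination shows that the last $k$ components of $A^{-1}b$ equal $\delta^{-D}h$.

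*Stability.* We have $A^{(j)}=\mathbf L_j\Theta_j\mathbf U_j$, where $\mathbf L_0=A^{(0)}$, $\Theta_0=\mathbf U_0=I$, and

$$
\mathbf L_j=\begin{pmatrix}I&0\\L_j&\mathbf L_{j-1}\end{pmatrix},\qquad\Theta_j=\begin{pmatrix}I&0\\0&\delta\Theta_{j-1}\end{pmatrix},\qquad\mathbf U_j=\begin{pmatrix}I&U_j\\0&\mathbf U_{j-1}\end{pmatrix}.
$$

Note that $\mathbb E\|h\|_1=1/\sqrt{2\pi}<1/2$. With probability $1-O(1/k)$, we have $\|h\|_1\le1/2$, and all entries of all $L_j$ and $U_j$ have modulus at most $k^{-3}$. On this event,

$$
\|\mathbf U_j-I\|_1\le\frac1k,\qquad\|\mathbf L_j-I\|_1\le\frac12+\frac1k .
$$

It follows that

$$
\|A^{(j)}\|_2\le k\|A^{(j)}\|_1\le2k,\qquad\|A^{-1}\|_1\le4\delta^{-D}\le\kappa .
\tag{13}
$$

Moreover, $E=\mathbf U_D\mathbf L_D-I$ satisfies $\|E\|_1\le1$, and

$$
\Phi=I-A=\mathbf U_D^{-1}\big(I-\Theta_D-E\Theta_D\big)\mathbf U_D .
$$

The diagonal entries $\vartheta$ of $\Theta_D$ lie in $(0,1]$. Each column of the middle factor therefore has $\ell_1$ norm at most $(1-\vartheta)+\vartheta\|E\|_1\le1$. Hence

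$$
\|\Phi^j\|_1\le\|\mathbf U_D^{-1}\|_1\|\mathbf U_D\|_1\le\frac{k+1}{k-1}\le C_0\qquad\text{for all }j\ge0 .
$$

Thus (3) holds with probability $1-O(1/k)$.

*Removal of the scales.* Suppose that $Q$ products suffice. On inputs that violate (3), stop the algorithm after $Q$ products. Multiply the last $k$ components of its output by $\delta^D$ and call the result $\hat h$. By (13),

$$
\|\hat h-h\|_1\le4/25
\tag{14}
$$

holds with probability at least $1/2-o(1)$.

Apply Lemma 5.2 a total of $D$ times, conditioning each time on the inner matrix. By (13), each application changes the joint law of $(h,\hat h)$ in total variation by at most

$$
4Qk^{-2}+Qe^{-k/8}+O(1/k).
$$

The sum of these changes is $o(1)$. We obtain an algorithm for $A^{(0)}$ with $Q$ steps and delay $2^D>Q$ that achieves (14) with probability at least $1/2-o(1)$.

This algorithm receives only products with $(A^{(0)})^\top$. Each of them reveals one linear functional of $h$. Condition on its random numbers and on all answers. Then $h$ is a fixed vector plus $\Pi\xi/(2k)$, where $\xi$ is standard Gaussian and $\Pi$ is an orthogonal projection of rank at least $k-Q$. Since $\mathbb E\|\xi\|_1=k\sqrt{2/\pi}$ and $\mathbb E\|(I-\Pi)\xi\|_2^2\le Q=o(k)$, we have

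$$
\|\Pi\xi\|_1\ge\|\xi\|_1-\sqrt k\,\|(I-\Pi)\xi\|_2\ge k/2
$$

with probability $1-o(1)$, uniformly in $\Pi$.

The difference of two conditionally independent copies of $h$ has the law of $\Pi\xi/(\sqrt2k)$. With probability $1-o(1)$, its $\ell_1$ norm is therefore at least $1/(2\sqrt2)>8/25$, in which case the two copies cannot both satisfy (14). So the square of the conditional probability of (14) is $o(1)$. This is a contradiction. □

For the other $\ell_p$ norms we use the following special case of [7, Theorem 2.8]. If $k$ is at least a sufficiently large constant times $\chi^{13}$, then no randomized algorithm with fewer than $\frac18\chi\ln k$ products finds $v$ with

$$
\|Bv-b\|_2\le\|b\|_2/k,
$$

with probability at least $5/6$, for all $b$ and all symmetric $B\in\mathbb R^{k\times k}$ of Euclidean condition number at most $\chi$.

**Proposition 5.4** (Other Norms). *Let $1<p<\infty$ and $p'=p/(p-1)$, and let $r\ge\max\{p,p'\}$ be an even integer. Consider the matrices $\Phi$ with $\sup_j\|\Phi^j\|_p\le r$ and $\|(I-\Phi)^{-1}\|_p\le\kappa$. No algorithm solves all systems $(I-\Phi)x=b$ in this class to relative $\ell_p$ error $\varepsilon$, with probability at least $5/6$, from $(M\kappa)^{o(1)}\log(1/\varepsilon)$ products with $\Phi$ and $\Phi^\top$.*

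Proof: Take $B$ as above with $k=\Theta(\chi^{13})$. One product gives a number between its extreme singular values. After rescaling, we may therefore assume that they lie in $[\chi^{-2},1]$.

There is a matrix $E\in\{\pm1\}^{M\times k}$ with $M\le(2k)^r$ in which a uniformly random row has $r$-wise independent, unbiased entries. To construct it, evaluate all polynomials of degree less than $r$ at $k$ distinct points of a field of characteristic two with fewer than $2k$ elements, and keep one bit of each value.

Then $E^\top E=MI$. The $r$th moment of a random component of $Ev$ is the same as for independent signs, so it is at most $r^{r/2}\|v\|_2^r$. By Hölder's inequality and duality,

$$
\|Ev\|_p\le\sqrt r\,M^{1/p}\|v\|_2,\qquad\|E^\top x\|_2\le\sqrt r\,M^{1/p'}\|x\|_p .
\tag{15}
$$

Put $\Phi=M^{-1}E(I-B^2)E^\top$. For $j\ge1$,

$$
\Phi^j=M^{-1}E(I-B^2)^jE^\top,\qquad(I-\Phi)^{-1}=I+M^{-1}E(B^{-2}-I)E^\top .
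$$

By (15), $\Phi$ belongs to the stated class with $\kappa=1+r\chi^4$. A product with $\Phi=\Phi^\top$ costs two products with $B$.

The solution of $(I-\Phi)x=EBb$ is $EB^{-1}b$. If $\tilde x$ approximates it with relative $\ell_p$ error $\varepsilon=1/(r\chi k)$, then (15) shows that $v=M^{-1}E^\top\tilde x$ satisfies $\|Bv-b\|_2\le\|b\|_2/k$. Since $M$, $\kappa$, and $1/\varepsilon$ are polynomial in $\chi$, the assumed algorithm would need only $\chi^{o(1)}$ products with $B$. This contradicts the cited bound. □

## 6 Conclusions and Outlook

For a cyclic process that is $\ell_1$-stable with a fixed constant $C_0>1$, the linearized periodicity condition can be solved without forming its dense Jacobian. In sufficiently high dimension, the worst-case number of Jacobian-vector products is $2^{\Theta(\sqrt{\log\kappa})}$, up to factors that are polylogarithmic in the dimension and logarithmic in the accuracy. Adjoint products cannot change this order. For polynomially bounded $\kappa$, the remaining arithmetic is almost linear in the number of states.

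These results are asymptotic. The constants in Algorithm III are far too large for the problem sizes in [21], and we report no numerical experiments. The analysis assumes exact arithmetic and exact products. Corollary 4.5 concerns a single step and gives a prescribed backward error. It does not give the zero error that the convergence proof in [21] asks of its Improvement Algorithm, and it does not bound the number of SQP iterations.

Three questions remain open. The first is the constant in the exponent, which our bounds place between $1/5$ and $6$. The second is whether the fitted matrices can be reused as the iterate moves. The third concerns $\ell_1$ contractions with arbitrary signs, that is, $C_0=1$. Theorem 4.4 covers this case, but the lower bound does not.
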